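\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\title{Transversality Criteria for Infinite Horizon Variational Problems\\
on Time Scales under Non-Lipschitz Loss Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study weakly maximal paths of nonconcave variational problems on an
unbounded time scale. The loss caused by perturbing the path is assumed to be
bounded by a weighted modulus in the state and, after removal of the linear
term, by a weighted power in the velocity. The modulus need not be Lipschitz,
or even continuous at zero. For arbitrary weights we find a necessary and
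sufficient condition for transversality to hold along a sequence of times in
all problems with such a bound. For regular weights we do the same for
transversality as a limit. The second criterion depends on the fine structure
of the time scale.
\end{abstract}


\section{Introduction}

Economic planning over an unlimited future has been treated as a variational
problem since Ramsey \cite{Ramsey}. The Euler--Lagrange equation and the
initial state leave a family of candidates, and one hopes to choose among them
with a transversality condition at infinity. Such a condition may fail
\cite{Halkin}, so one needs to know when it can be used. We consider this
question on a time scale $\T$, for the functional
\[
\int_a^{+\infty}L(t,x^\sigma(t),x^\Delta(t))\,\Delta t
\]
and for Brock's notion of weak maximality \cite{Brock}. Let $x_*$ be weakly
maximal and let $p(t)=\partial_3L(t,x_*^\sigma(t),x_*^\Delta(t))$ be its
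momentum. In increasing order of strength, the conditions in question are
\begin{align}
\liminf_{t\to+\infty}|p(t)\cdot x_*(t)|&=0,\label{T1}\\
\liminf_{t\to+\infty}\,p(t)\cdot x_*(t)&=0,\label{T2}\\
\lim_{t\to+\infty}p(t)\cdot x_*(t)&=0.\label{T3}
\end{align}

Malinowska, Martins and Torres \cite[Theorem~4]{MMT} obtained the
Euler--Lagrange equation and \eqref{T2} under three hypotheses on the
interchange of limits. As they point out, these cannot be checked in advance.
The extensions \cite{DT,MT} use hypotheses of the same kind. In discrete and
continuous time, the basic results are due to Ekeland and Scheinkman
\cite{ES}, Michel \cite{Michel} and Kamihigashi \cite{Kami}; see \cite{BDP}
for a recent application. They rest on a first-order control of the loss
caused by perturbing $x_*$, which is either assumed or derived from a
structure such as concavity or homogeneity. The result closest to ours is
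\cite[Theorem~3.3]{Kami}, where the loss from replacing $x_*$ by $(1+y)x_*$,
for small $y<0$, is at most $w(t)|y|$ with $w$ integrable. In optimal control,
Aseev and Veliov \cite{AV} use an integrable bound on gradients with respect
to the state. Khlopin \cite{Khlopin} needs no asymptotic assumption, but his
conclusion is of another type: it places the co-state in a convex hull of
limits of gradients.

Here the bound $w(t)|y|$ is replaced by $w(t)\omega(|y|)$, where $\omega$ may
be a H\"older modulus, a logarithmic one, or a constant. In exchange we use
the smoothness of $L$ in the velocity, measured by a second weight $r$; see
\eqref{H}. Our main result, Theorem~\ref{main}, determines when transversality
holds for all problems that obey this bound. For \eqref{T1} the criterion is
valid for arbitrary weights. For \eqref{T2} and \eqref{T3} it is valid for
regular weights (Definition~\ref{def:regular}), and it involves a sum over the
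dyadic distances at which $\T$ has points to the right of $t$. For instance,
let the graininess be bounded, $r(t)=e^{-\kappa t}$, $w(t)=e^{-\delta t}$ with
$\delta>0$, and $\omega(s)=s^\gamma$. If $0<\gamma\le1$, then \eqref{T3} holds
throughout the class exactly when $(1-\gamma)\kappa<\delta$. If $\gamma=0$,
the answer depends on the time scale.

The variation that leaves $x_*$ and then follows a multiple of it is taken
from \cite{Kami,Michel}, but we do not let its size tend to zero. The
comparison of means on nested intervals is Campanato's method, used for
nondifferentiable functionals by Giaquinta and Giusti \cite{GG}. The resulting
sum is an analogue of the Wolff potentials and Dini sums of regularity theory
\cite{DM,KM}. Our counterexamples hold a path in a narrow valley of the
Lagrangian, a device used on bounded real intervals by Gratwick and Preiss
\cite{GP}.


\section{Preliminaries}

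Throughout, $\T$ is a closed subset of $\R$ with $\min\T=a$ and
$\sup\T=+\infty$. Intervals of time are intersected with $\T$. The jump
operators are $\sigma(t)=\inf\{s\in\T:s>t\}$ and
$\rho(t)=\sup\{s\in\T:s<t\}$, with $\rho(a)=a$. The graininess is
$\mu(t)=\sigma(t)-t$, and $f^\sigma=f\circ\sigma$. A point $t$ is
\emph{right-dense} if $\mu(t)=0$ and \emph{right-scattered} otherwise. A
function is \emph{rd-continuous} if it is continuous at right-dense points and
has finite left limits at left-dense points. We write $f^\Delta$ for the delta
derivative and $C^1_{rd}$ for the functions whose delta derivative exists and
is rd-continuous. We use the following standard facts.

\begin{theorem}[\cite{BP,Guseinov}]
\leavevmode
\begin{enumerate}
\item An rd-continuous function is bounded on compact intervals and has a
delta antiderivative. If $f$ is continuous, then $f^\sigma$ is rd-continuous.
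\item If $f,g\in C^1_{rd}$, then $(fg)^\Delta=f^\Delta g+f^\sigma g^\Delta$
and
$\int_t^s fg^\Delta\,\Delta\tau=[fg]_t^s-\int_t^s f^\Delta g^\sigma\,\Delta\tau$.
\item If $F\in C^1(\R)$ and $f\in C^1_{rd}$, then $F\circ f\in C^1_{rd}$ and
$(F\circ f)^\Delta=f^\Delta\int_0^1F'(f+u\mu f^\Delta)\,du$.
\item The delta integral from $t$ to $s$ is the Lebesgue integral over
$[t,s[$ for a Borel measure on $\T$ that gives mass $s-t$ to $[t,s[$ and mass
$\mu(t)$ to $\{t\}$.
\end{enumerate}
\end{theorem}

Integrals of Borel functions and the words ``almost everywhere'' refer to this
measure.

\begin{definition}
A \emph{weight} is a positive function $f$ on $\T$ such that $f$ and $1/f$ are
rd-continuous. A \emph{modulus} is a function $\omega$ of $s\ge0$ such that
$\omega(0)=0$ and, for $s>0$, $\omega(s)$ is positive and nondecreasing while
$\omega(s)/s$ is nonincreasing.
\end{definition}

A modulus is continuous at every $s>0$, but possibly not at $0$. Examples are
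$\omega(s)=s^\gamma$ $(s>0)$ with $0\le\gamma\le1$. Given weights $r$ and $w$,
we put
\[
R(t,s)=\int_t^s r\,\Delta\tau,\qquad W(t,s)=\int_t^s w\,\Delta\tau,
\]
and $R(t)=R(t,+\infty)$, $W(t)=W(t,+\infty)$, $\widehat R(t)=\min\{1,R(t)\}$.
The values $R(t)$ and $W(t)$ may be infinite.

\begin{definition}\label{def:regular}
The pair of weights $(r,w)$ is \emph{regular} if there are $K\ge1$ and points
$a=T_0<T_1<\cdots\to+\infty$ of $\T$ such that, with $\ell_k=T_{k+1}-T_k$, for
all $k\ge0$:
\begin{enumerate}
\item $1/K\le\ell_{k+1}/\ell_k\le K$;
\item $r(s)\le Kr(t)$ and $w(s)\le Kw(t)$ for $s,t\in[T_k,T_{k+2}[$;
\item $W(T_k)\le K\ell_kw(T_k)$.
\end{enumerate}
\end{definition}

If $\mu$ is bounded, then $(e^{-\kappa t},e^{-\delta t})$ is regular for
$\kappa\in\R$, $\delta>0$: let $T_{k+1}$ be the first point of $\T$ not below
$T_k+1$. If $a>0$ and $\sigma(t)/t$ is bounded, then
$(t^{-\kappa},t^{-\delta})$ is regular for $\kappa\in\R$, $\delta>1$: use
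$2T_k$ in place of $T_k+1$.


\section{Main results}

We consider the problem
\begin{equation}\label{problem}
\int_a^{+\infty}L(t,x^\sigma(t),x^\Delta(t))\,\Delta t\longrightarrow\max,
\qquad x\in C^1_{rd}(\T,\R^n),\qquad x(a)=x_a.
\end{equation}
The standing assumptions on $L$ are local. For each $t$, $L(t,\cdot,\cdot)$
belongs to $C^1(\R^{2n})$. The function $L$ and its partial gradients
$\partial_2L$, $\partial_3L$ are bounded on bounded subsets of
$\T\times\R^{2n}$, and they are rd-continuous along $(t,u(t),v(t))$ whenever
$u$ and $v$ are rd-continuous.

\begin{definition}[weak maximality]
A path is \emph{admissible} if it satisfies the two constraints in
\eqref{problem}. An admissible $x_*$ is \emph{weakly maximal} if
$\liminf_{T\to+\infty}D_T(x)\le0$ for every admissible $x$, where
\[
D_T(x)=\int_a^T\left[L(t,x^\sigma,x^\Delta)-L(t,x_*^\sigma,x_*^\Delta)\right]\Delta t .
\]
\end{definition}

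From now on we fix a number $m>1$, weights $r,w$ and a modulus $\omega$. Given
$x_*$ and a direction $\xi\in C^1_{rd}(\T,\R^n)$, put $q=p\cdot\xi$ and, for
$y,z\in\R$,
\[
G(t,y,z)=L\bigl(t,x_*^\sigma+y\xi^\sigma,\,x_*^\Delta+y\xi^\Delta+z\xi\bigr)
-L(t,x_*^\sigma,x_*^\Delta).
\]
For a scalar $\alpha\in C^1_{rd}$ with $\alpha(a)=0$, the product rule gives
$D_T(x_*+\alpha\xi)=\int_a^TG(t,\alpha^\sigma,\alpha^\Delta)\,\Delta t$.

\begin{definition}[loss bound]
The path $x_*$ satisfies the \emph{loss bound} in the direction $\xi$ if
\begin{equation}\label{H}
G(t,y,z)\ge q(t)z-r(t)\left|\frac{z}{r(t)}\right|^m-w(t)\,\omega(|y|)
\qquad\text{for } t\in\T,\ |y|\le1,\ |z|\le r(t).
\end{equation}
\end{definition}

Since $q(t)=\partial_zG(t,0,0)$, the bound concerns only a Taylor remainder in
$z$ and an increment in $y$. It can often be checked without knowing $x_*$
(Examples~\ref{ex:apriori} and~\ref{ex:holder}).

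Our criterion for \eqref{T3} balances the last two terms of \eqref{H}. For
$t\in\T$ and real $\theta>0$, let $h=h(t,\theta)>0$ solve
\[
h^m/\omega(h)=r(t)^{m-1}w(t)\,\theta^m .
\]
The left side increases continuously and strictly from $0$ to $+\infty$, so
$h$ is well defined and increases with $\theta$. Put
\begin{equation}\label{lambda}
\lambda(t,\theta)=\left(\frac{h}{r(t)\theta}\right)^{m-1}
=\frac{w(t)\,\theta\,\omega(h)}{h}
=\left(\frac{w(t)\,\omega(h)}{r(t)}\right)^{1-1/m}.
\end{equation}
The last two expressions show that $\lambda(t,\theta)$ is nondecreasing and
$\lambda(t,\theta)/\theta$ is nonincreasing in $\theta$.

\begin{definition}
Let $(r,w)$ be regular. For $t\in[T_k,T_{k+1}[$ put $\ell(t)=T_{k+2}-t$. Let
$J(t)$ be the set of integers $j\ge0$ for which some $s\in\T$ satisfies
$2^{-j-1}\ell(t)<s-t\le2^{-j}\ell(t)$. The \emph{potential} at $t$ is
\[
P(t)=\sum_{j\in J(t)}\lambda\bigl(t,2^{-j}\ell(t)\bigr).
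\]
\end{definition}

Note that $0\in J(t)$, that $P(t)$ may be infinite, and that $P$ does not
involve $L$ or $x_*$.

We need three lemmas. The first is the usual du Bois-Reymond argument (cf.\
\cite{Bohner}), included to show that it needs no hypothesis at infinity.

\begin{lemma}\label{lem:EL}
If $x_*$ is weakly maximal, then $p\in C^1_{rd}$ and
\begin{equation}\label{EL}
p^\Delta(t)=\partial_2L(t,x_*^\sigma(t),x_*^\Delta(t))\qquad\text{for all }t\in\T.
\end{equation}
\end{lemma}

\begin{proof}
Let $g(t)=p(t)-\int_a^t\partial_2L\,\Delta\tau$, with $\partial_2L$ evaluated
along $x_*$. Fix $b>a$ in $\T$ and put $\chi(t)=\max\{b-t,0\}$. Choose
$c\in\R^n$ with $\int_a^b\chi(g-c)\,\Delta t=0$, and let
$\eta(t)=\int_a^t\chi(g-c)\,\Delta\tau$. Then $\eta$ vanishes at $a$ and on
$[b,+\infty[$. Hence $D_T(x_*+\varepsilon\eta)$ is independent of $T\ge b$ and
is maximal at $\varepsilon=0$. Differentiation under the integral and
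integration by parts give
\[
0=\int_a^b(\partial_2L\cdot\eta^\sigma+p\cdot\eta^\Delta)\,\Delta t
=\int_a^bg\cdot\eta^\Delta\,\Delta t=\int_a^b\chi|g-c|^2\,\Delta t .
\]
As $g$ is rd-continuous, $g=c$ on $[a,b[$. Since $b$ is arbitrary, $g$ is
constant.
\end{proof}

For $t<s$ in $\T$ we denote the weighted mean of $q$ by
$\bar q(t,s)=R(t,s)^{-1}\int_t^sqr\,\Delta\tau$.

\begin{lemma}\label{lem:means}
Let $x_*$ be weakly maximal and satisfy \eqref{H}. If $t<s<s'$ are in $\T$ and
$0<d\le\min\{1,R(t,s)\}$, then
\begin{align}
\frac1{R(t,s)}\int_t^s|q|r\,\Delta\tau
&\le\left(\frac d{R(t,s)}\right)^{m-1}+\frac{\omega(d)}d\,W(t),\label{stay}\\
|\bar q(t,s)-\bar q(t,s')|
&\le2\left(\frac d{R(t,s)}\right)^{m-1}+\frac{\omega(d)}d\,W(t,\rho(s')).\label{return}
\end{align}
\end{lemma}

\begin{proof}
Write $R=R(t,s)$. By continuity in $d$ we may assume $d<R$. Let $f$ be
rd-continuous and zero outside $[t,s'[$, and let $\alpha$ be its
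antiderivative with $\alpha(a)=0$. Suppose that $|f|\le r$ and $|\alpha|\le d$.
Since $\alpha^\sigma=0$ on $[a,t[$, weak maximality and \eqref{H} give
\begin{equation}\label{basic}
\int_t^{s'}qf\,\Delta\tau\le
\sup|f/r|^{m-1}\int_t^{s'}|f|\,\Delta\tau+\omega(d)W(t).
\end{equation}
If $\alpha(s')=0$, then also $\alpha^\sigma=0$ on $[\rho(s'),+\infty[$, and
$W(t)$ can be replaced by $W(t,\rho(s'))$.

Multiply the indicator of $[t,s[$ by $\min\{1,k|\tau-t|\}$ if $t$ is
right-dense, and by $\min\{1,k|\tau-s|\}$ if $s$ is right-dense. This gives
rd-continuous functions $\chi_k(\tau)$ that increase almost everywhere to the
indicator. Define $\widetilde\chi_k$ in the same way for $[t,s'[$.

To get \eqref{stay}, take $f=(d/R)\,r\chi_k\,q\,(q^2+1/k)^{-1/2}$ in
\eqref{basic} and let $k\to\infty$. To get \eqref{return}, take
\[
f=\pm d\left(\frac{r\chi_k}{\int_t^sr\chi_k\,\Delta\tau}
-\frac{r\widetilde\chi_k}{\int_t^{s'}r\widetilde\chi_k\,\Delta\tau}\right).
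\]
Both fractions are nonnegative and have integral $1$. Hence $|\alpha|\le d$,
$\alpha(s')=0$ and $\int_t^{s'}|f|\,\Delta\tau\le2d$. Moreover
$\limsup_k\sup|f/r|\le d/R<1$. Letting $k\to\infty$ completes the proof.
\end{proof}

The third lemma provides the momenta of our counterexamples.

\begin{lemma}\label{lem:bump}
Let $(r,w)$ be regular. There is $c>0$, depending only on $K$ and $m$, with
the following property. Let $k\ge1$, $t\in[T_k,T_{k+1}[$, $0<P_0<P(t)$ and
$I=[T_{k-1},T_{k+2}[$. Then there is $b\in C^1(\R)$ such that $b(s)=0$ unless
$T_{k-1}<s<T_{k+2}$, $b(t)\ge cP_0$, and
\begin{equation}\label{bump}
\left|\int_Ib\,\beta^\Delta\,\Delta\tau\right|\le
\int_I\left(r\,|\beta^\Delta/r|^m+\tfrac14\,w\,\omega(|\beta^\sigma|)\right)\Delta\tau
\qquad\text{for all }\beta\in C^1_{rd}(\T,\R).
\end{equation}
\end{lemma}

\begin{proof}
Write $\ell=\ell(t)$, $r_0=r(t)$, $w_0=w(t)$, and omit $t$ from $h$ and
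$\lambda$. Constants $C$ depend only on $K$ and $m$.

\emph{Step 1: choice of scales.} Take finitely many $j\in J(t)$ whose terms in
$P(t)$ have sum greater than $P_0$. For each of them choose $\theta$ with
$2^{-j-1}\ell<\theta\le2^{-j}\ell$ and $t+\theta\in\T$. The values
$\lambda(\theta)$ have sum at least $P_0/2$. Go through these $\theta$ in
decreasing order. Keep the first, and keep a later one if
$g(\theta):=\lambda(\theta)/\theta$ is at least twice its value at the last
one kept. Let $\theta_0>\dots>\theta_N$ be the numbers kept, and let
$\lambda_i,g_i,h_i$ be the corresponding values.

The chosen numbers smaller than $\theta_i$ have sum at most $2\theta_i$. So
those discarded while $\theta_i$ was the last one kept contribute at most
$2g_i\cdot2\theta_i=4\lambda_i$. Therefore
\[
\sum_i\lambda_i\ge P_0/10,\qquad g_{i+1}\ge2g_i,\qquad\theta_{i+1}\le\theta_i/2,
\]
where the last inequality follows from the second and
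$\lambda_{i+1}\le\lambda_i$. Put
\[
e_i=w_0\theta_i\,\omega(h_i)=\frac{h_i^m}{(r_0\theta_i)^{m-1}},
\qquad\text{so that}\quad e_{i+1}\le e_i/2 .
\]

Let $\zeta=1/(4K^2)$. Since $\ell\le2K^2\ell_{k-1}$, we have
$t-2\zeta\ell\ge T_{k-1}$. Fix $\varphi\in C^1(\R)$ with $0\le\varphi\le1$,
$\varphi(0)=1$, and $\varphi(u)=0$ unless $-\zeta<u<1$. Put
$\varphi_i(s)=\varphi((s-t)/\theta_i)$. Given $\beta$, let
\[
E=r_0^{1-m}\int_I|\beta^\Delta|^m\,\Delta\tau,\qquad
\Omega=w_0\int_I\omega(|\beta^\sigma|)\,\Delta\tau,\qquad X=E+\Omega .
\]
The right side of \eqref{bump} is at least $X/(4K^m)$. It is therefore enough
to prove
\begin{equation}\label{sum}
\sum_i\lambda_i\left|\int_I\varphi_i\beta^\Delta\,\Delta\tau\right|\le CX
\end{equation}
and to take $b=(4K^mC)^{-1}\sum_i\lambda_i\varphi_i$.

\emph{Step 2: indices with $\zeta e_i\le X$.} Because $t+\theta_i\in\T$, the
subset of $\T$ where $\varphi_i\ne0$ has measure at most $2\theta_i$. By
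H\"older's inequality and \eqref{lambda}, the $i$th term of \eqref{sum} is at
most
\[
\lambda_i(2r_0\theta_i)^{1-1/m}E^{1/m}=(2e_i)^{1-1/m}E^{1/m}.
\]
Since the $e_i$ decrease geometrically, these terms have sum at most $CX$.

\emph{Step 3: indices with $\zeta e_i>X$.} If there are any, they are
$0,\dots,i_*$ for some $i_*$. Write $\theta_*,h_*,e_*,g_*$ for the values at
$i_*$. We claim that
\begin{equation}\label{height}
|\beta(s)|\le2h_*\qquad\text{for }s\in\T,\ t-\zeta\ell\le s\le T_{k+2}.
\end{equation}
Suppose this fails at $s$. Let $s_1$ be the last point of $[T_{k-1},s]$ where
$|\beta|\le h_*$, or $s_1=T_{k-1}$ if there is none. Then
$|\beta^\sigma|>h_*$ almost everywhere on $[s_1,s[$, so
\[
w_0(s-s_1)\,\omega(h_*)\le\Omega<\zeta e_*=\zeta w_0\theta_*\,\omega(h_*).
\]
Thus $s-s_1<\zeta\theta_*\le\zeta\ell$. This forces $s_1>T_{k-1}$, and hence
$|\beta(s_1)|\le h_*$. Now $|\beta(s)-\beta(s_1)|>h_*$, and H\"older's
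inequality gives $E\ge h_*^m/(r_0(s-s_1))^{m-1}\ge e_*>X$. This contradiction
proves \eqref{height}.

If $\tau\in I$ and $\varphi_i^\Delta(\tau)\neq0$, then
$t-\zeta\ell\le\sigma(\tau)\le T_{k+2}$. At such points, \eqref{height} and
the monotonicity properties of $\omega$ give
\[
|\beta^\sigma|\le\frac{2h_*}{\omega(h_*)}\,\omega(|\beta^\sigma|)
=\frac{2w_0}{g_*}\,\omega(|\beta^\sigma|).
\]
Also $|\varphi_i^\Delta|\le C/\theta_i$, and $\varphi_i$ vanishes at $T_{k-1}$
and $T_{k+2}$. Integrating by parts, we get
\[
\lambda_i\left|\int_I\varphi_i\beta^\Delta\,\Delta\tau\right|
=\lambda_i\left|\int_I\varphi_i^\Delta\beta^\sigma\,\Delta\tau\right|
\le C\,\frac{g_i}{g_*}\,\Omega .
\]
Since $\sum_{i\le i_*}g_i\le2g_*$, this completes the proof of \eqref{sum}.
\end{proof}

\begin{theorem}\label{main}
Fix $\T$, $m>1$, weights $r,w$ and a modulus $\omega$. Let $\mathcal C$ be the
class of all pairs consisting of a problem \eqref{problem} and a weakly
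maximal path $x_*$ that satisfies \eqref{H} with $\xi=x_*$. Every member of
$\mathcal C$ satisfies the Euler--Lagrange equation \eqref{EL}. Moreover:
\begin{enumerate}
\item Condition \eqref{T1} holds for every member of $\mathcal C$ if and only
if
\begin{equation}\label{C1}
\liminf_{t\to+\infty}\,W(t)\,\frac{\omega(\widehat R(t))}{\widehat R(t)}=0 .
\end{equation}
\item Let $(r,w)$ be regular. Then \eqref{T2} holds for every member of
$\mathcal C$ if and only if
\begin{equation}\label{C2}
\lim_{t\to+\infty}P(t)=0 ,
\end{equation}
and the same is true of \eqref{T3}.
\item Let $x_*$ be weakly maximal and satisfy \eqref{H} in an arbitrary
direction $\xi$. Then \eqref{C1} implies
$\liminf_{t\to+\infty}|p(t)\cdot\xi(t)|=0$. If $(r,w)$ is regular, then
\begin{equation}\label{estimate}
|p(t)\cdot\xi(t)|\le C\bigl(P(t)+\omega(1)W(t)\bigr)\qquad\text{whenever }P(t)\le1,
\end{equation}
where $C$ depends only on $K$ and $m$.
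\end{enumerate}
\end{theorem}

\begin{remark}
The first hypothesis of \cite[Theorem~4]{MMT} is that
$\varepsilon^{-1}\inf_{T'\ge T}D_{T'}(x_*+\varepsilon\eta)$ has a limit as
$\varepsilon\to0$, for each $T>a$. The proof there uses it for all variations
$\eta$. By Lemma~\ref{lem:EL},
\[
D_{T'}(x_*+\varepsilon\eta)=\varepsilon\,p(T')\cdot\eta(T')+o(\varepsilon).
\]
Letting $\varepsilon\to0$ from each side shows that the limit equals
$p(T')\cdot\eta(T')$ for every $T'\ge T$. Taking $\eta$ with bounded support,
we find $p(T)=0$. Thus, under our standing assumptions, that hypothesis forces
$p=0$ on $]a,+\infty[$, and the conclusions of \cite[Theorem~4]{MMT} follow
from Lemma~\ref{lem:EL}. Theorem~\ref{main} has no such restriction.
\end{remark}

\begin{remark}
For $\omega(s)=s$, let $d\to0$ in \eqref{stay} and then take $s=\sigma(t)$ or
$s\downarrow t$. This gives $|q(t)|\le W(t)$, whatever $r$ is. It is the
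two-sided, unconstrained form of the condition of \cite{ES,Kami}. If $G$ is
$C^2$ in $(y,z)$, with second derivatives bounded by a weight $B(t)$ for
$|y|,|z|\le1$, then the bound $G(t,y,0)\ge-\frac12w(t)\omega(|y|)$, $|y|\le1$,
already implies \eqref{H}. Indeed, by Taylor's formula one can take $m=2$ and
$r=\min\{1,\,2/B,\,\omega(1)w/(2B)\}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}]
Equation \eqref{EL} is Lemma~\ref{lem:EL}. Steps 1 and 2 prove item~3. This
gives sufficiency in items 1 and 2, because $W(t)\to0$ for regular weights and
\eqref{T3} implies \eqref{T2}. Steps 3 to 5 prove necessity.

\emph{Step 1: the lower limit.} Let $0<\varepsilon\le1/2$ and $t\in\T$. Choose
$s$ with $R(t,s)\ge\widehat R(t)/2$ and apply \eqref{stay} with
$d=\varepsilon\widehat R(t)$. We obtain
\[
\inf_{[t,+\infty[}|q|\le(2\varepsilon)^{m-1}
+\frac{W(t)\,\omega(\widehat R(t))}{\varepsilon\widehat R(t)} .
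\]
By \eqref{C1}, $\liminf|q|\le(2\varepsilon)^{m-1}$, and $\varepsilon$ is
arbitrary.

\emph{Step 2: the pointwise estimate.} Let $t\in[T_k,T_{k+1}[$ with
$P(t)\le1$, and take any $s_0\in\,]t,T_{k+2}]$. Given $s_i<T_{k+2}$, let
$s_{i+1}$ be the smaller of $T_{k+2}$ and the first point of $\T$ not below
$t+2(s_i-t)$. The process ends at some $s_N=T_{k+2}$. Put $\theta_i=s_i-t$,
$h_i=h(t,\theta_i)$ and $\lambda_i=\lambda(t,\theta_i)$.

Each of $\theta_1,\dots,\theta_{N-1}$ is at least twice its predecessor. So
$\theta_0,\dots,\theta_{N-1}$ correspond to distinct elements of $J(t)$, while
$\theta_N=\ell(t)$. Hence
\begin{equation}\label{sums}
\lambda_i\le1,\qquad\sum_{i=0}^N\lambda_i\le2P(t),\qquad
w(t)\sum_{i=0}^N\theta_i\le3w(t)\ell(t)\le3KW(t).
\end{equation}
By construction $\rho(s_{i+1})\le t+2\theta_i$, even if $s_{i+1}$ itself is
much larger. Regularity therefore gives
\[
R(t,s_i)\ge\frac{r(t)\theta_i}K,\qquad
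W(t,\rho(s_{i+1}))\le2Kw(t)\theta_i,\qquad W(t)\le K^3w(t)\theta_N .
\]
Take $d_i=\min\{1,h_i/K\}$. By \eqref{lambda},
\[
\left(\frac{d_i}{R(t,s_i)}\right)^{m-1}\le\lambda_i\le1,\qquad
w(t)\theta_i\,\frac{\omega(d_i)}{d_i}\le K\lambda_i+\omega(1)w(t)\theta_i .
\]
In particular $d_i$ is allowed in Lemma~\ref{lem:means}. By \eqref{return},
for $i<N$,
\[
|\bar q(t,s_i)-\bar q(t,s_{i+1})|\le C\bigl(\lambda_i+\omega(1)w(t)\theta_i\bigr).
\]
By \eqref{stay}, $|\bar q(t,s_N)|$ has the same bound with $i=N$. Adding these
inequalities and using \eqref{sums}, we get
$|\bar q(t,s_0)|\le C(P(t)+\omega(1)W(t))$. If $t$ is right-scattered, take
$s_0=\sigma(t)$, so that $\bar q(t,s_0)=q(t)$. Otherwise let
$s_0\downarrow t$ and use the continuity of $q$. This proves \eqref{estimate}.

\emph{Step 3: form of the counterexamples.} We take $n=1$, $x_a=1$,
$x_*\equiv1$ and Lagrangians with $L(t,1,0)=0$. Then $G(t,y,z)=L(t,1+y,z)$ and
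$q=p$. Admissible paths are written $x=1+\alpha$, with $\alpha(a)=0$. Fix
$\chi\in C^1(\R)$ with $0\le\chi\le1$, $\chi(u)=0$ for $|u|\le1/2$ and
$\chi(u)=1$ for $|u|\ge1$. For a weight $\epsilon$, to be chosen, put
$\psi(t,0)=0$ and
\[
\psi(t,y)=\chi\!\left(\frac y{\epsilon(t)}\right)\frac1{|y|}\int_0^{|y|}\omega(u)\,du
\qquad(y\ne0).
\]
This function is $C^1$ in $y$. Since $u\,\omega(s)/s\le\omega(u)\le\omega(s)$
for $0<u\le s$,
\begin{equation}\label{psi}
0\le\psi(t,y)\le\omega(|y|),\qquad
\psi(t,y)\ge\tfrac12\omega(|y|)\quad\text{if }|y|\ge\epsilon(t).
\end{equation}
All the Lagrangians below satisfy the standing assumptions. We write
\[
E_T=\int_a^Tr\,|\alpha^\Delta/r|^m\,\Delta t,\qquad
\Omega_T=\int_a^Tw\,\psi(t,\alpha^\sigma)\,\Delta t .
\]

\emph{Step 4: necessity of \eqref{C1}.} Suppose that \eqref{C1} fails. We
construct a member of $\mathcal C$ whose momentum is a positive constant.

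\emph{Case I: $W(a)<+\infty$.} Then $R(a)<+\infty$, since otherwise
$\widehat R\equiv1$ and \eqref{C1} holds. So $\widehat R=R$ for large $t$, and
there is $c_0>0$ with $W\omega(R)/R\ge c_0$ on all of $\T$. Let
$c=\min\{1/2,c_0/4\}$, $\epsilon(t)=R(\sigma(t))$ and
\[
L(t,1+y,z)=cz-r(t)|z/r(t)|^m-w(t)\psi(t,y).
\]
Then $p\equiv c$, \eqref{H} holds, and $D_T(1+\alpha)=c\alpha(T)-E_T-\Omega_T$.

Suppose that $\liminf D_T(1+\alpha)>0$. For large $T$, H\"older's inequality
gives
\[
E_T<c\alpha(T)\le cE_T^{1/m}R(a)^{1-1/m}.
\]
Hence $E_\infty$ is finite, $\alpha^\Delta$ is integrable, and $\alpha$ has a
limit $d$ with $E_\infty+\Omega_\infty<cd$. In particular $d>0$. Let $T'$ be
the last point where $\alpha\le d/2$. Then
\[
(d/2)^m\le E_\infty R(T')^{m-1}<(d/2)\,R(T')^{m-1},
\]
so $R(T')>d/2$. Let $T''\ge T'$ be the last point where $R\ge d/2$. For almost
every $t\ge T''$ we have $\sigma(t)>T''$, and so
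$\alpha^\sigma(t)>d/2>\epsilon(t)$. By \eqref{psi} and the monotonicity of
$s/\omega(s)$,
\[
\Omega_\infty\ge\frac12W(T'')\,\omega(d/2)
\ge\frac{c_0}2\,\frac{R(T'')}{\omega(R(T''))}\,\omega(d/2)
\ge\frac{c_0d}4\ge cd .
\]
This is a contradiction, so $x_*$ is weakly maximal.

\emph{Case II: $W(a)=+\infty$.} Take a convex $\Phi\in C^2(\R)$ with
$\Phi(y)=0$ for $y\le1$ and $\Phi'(y)=1$ for $y\ge2$. Let $\epsilon(t)=e^{-t}$
and
\[
L(t,1+y,z)=z-r(t)|z/r(t)|^m-r(t)\Phi'(y)-w(t)\psi(t,y).
\]
Then $p\equiv1$ and \eqref{H} holds. We have
\[
(\Phi\circ\alpha)^\Delta\le\Phi'(\alpha^\sigma)\,\alpha^\Delta
\le r\,|\alpha^\Delta/r|^m+r\,\Phi'(\alpha^\sigma).
\]
The first inequality follows from convexity. For the second, use
$0\le\Phi'\le1$ and distinguish $|\alpha^\Delta|\le r$ from
$|\alpha^\Delta|>r$. It follows that
\[
D_T(1+\alpha)\le\alpha(T)-\Phi(\alpha(T))-\Omega_T\le\min\{\alpha(T),2\}-\Omega_T .
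\]
If $\liminf D_T(1+\alpha)>0$, then $\liminf\alpha>0$. By \eqref{psi},
$\Omega_T\to+\infty$, and so $D_T(1+\alpha)\to-\infty$, a contradiction. Again
$x_*$ is weakly maximal.

\emph{Step 5: necessity of \eqref{C2}.} Let $(r,w)$ be regular and suppose
that \eqref{C2} fails. If $\omega(s)/s$ were bounded, then \eqref{lambda}
would give $P(t)=O(w(t)\ell(t))=O(W(t))$, which tends to $0$. Hence
$s/\omega(s)\to0$ as $s\downarrow0$.

Choose $P_0>0$ and points $t_\nu\ge T_1$ tending to $+\infty$, with
$P(t_\nu)>P_0$, whose intervals $I_\nu$ in Lemma~\ref{lem:bump} are pairwise
disjoint. Let $b_\nu$ be the functions given by that lemma. Both $b_\nu$ and
$b_\nu^\Delta$ vanish on $\T\setminus I_\nu$. Take $\epsilon_\nu>0$ so small
that
\[
|b_\nu^\Delta|\,\frac{2\epsilon_\nu}{\omega(2\epsilon_\nu)}\le\frac w2
\qquad\text{on }I_\nu .
\]
Take $\pi_\nu\in C^1(\R)$ with $\pi_\nu(y)=y$ for $|y|\le\epsilon_\nu$,
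$0\le\pi_\nu'\le1$ and $|\pi_\nu|\le2\epsilon_\nu$. Then
$|\pi_\nu(y)|\le\min\{|y|,2\epsilon_\nu\}$, and therefore
\begin{equation}\label{trunc}
|b_\nu^\Delta(t)\,\pi_\nu(y)|\le\tfrac12w(t)\,\omega(|y|).
\end{equation}
Let $\epsilon$ be a positive continuous function with
$\epsilon\le\epsilon_\nu$ on each $I_\nu$, and define
\[
L(t,1+y,z)=-\sum_\nu\bigl(b_\nu(t)z+b_\nu^\Delta(t)\pi_\nu(y)\bigr)
-r(t)|z/r(t)|^m-\tfrac12w(t)\psi(t,y).
\]
Here $p=-\sum_\nu b_\nu$, and \eqref{H} follows from \eqref{psi} and
\eqref{trunc}. Since $p(t_\nu)\le-cP_0$, both \eqref{T2} and \eqref{T3} fail.

It remains to show that $x_*$ is weakly maximal. Outside the intervals
$I_\nu$ we have $L\le0$. Given $\alpha$ and $\nu$, put
$\beta=\alpha-\pi_\nu\circ\alpha$. Then $|\beta^\Delta|\le|\alpha^\Delta|$,
$|\beta|\le|\alpha|$, and $\beta=0$ wherever $|\alpha|\le\epsilon_\nu$. By
\eqref{psi}, $\omega(|\beta^\sigma|)\le2\psi(t,\alpha^\sigma)$ on $I_\nu$.
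Integration by parts and \eqref{bump} now give
\[
-\int_{I_\nu}\bigl(b_\nu\alpha^\Delta+b_\nu^\Delta\pi_\nu(\alpha^\sigma)\bigr)\Delta t
=-\int_{I_\nu}b_\nu\beta^\Delta\,\Delta t
\le\int_{I_\nu}\left(r\,|\alpha^\Delta/r|^m+\tfrac12w\,\psi(t,\alpha^\sigma)\right)\Delta t .
\]
So each $I_\nu$ makes a nonpositive contribution to the payoff. Thus
$D_T(1+\alpha)\le0$ whenever $T$ is the right endpoint of some $I_\nu$, and
$x_*$ is weakly maximal.
\end{proof}


\section{Illustrative examples}

\begin{ex}\label{ex:apriori}
Let $\mu$ be bounded, $\delta>0$ and $L=e^{-\delta t}F(t,u,v)$. Suppose that,
for some $M>0$ and some modulus $\omega$,
\begin{gather*}
|F(t,u,v)-F(t,u',v)|\le\omega(|u-u'|)\qquad\text{if }|u-u'|\le1,\\
|\partial_3F(t,u,v)-\partial_3F(t,u,v')|\le M|v-v'|,\qquad
|v|\le M\bigl(1+|\partial_3F(t,u,v)|\bigr).
\end{gather*}
Then every path satisfies \eqref{H} in the direction of any constant unit
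vector, with $m=2$, $r=2e^{\delta t}/M$ and $w=e^{-\delta t}$. Since $rw$ is
constant, $h$ does not depend on $t$. Also $h/\theta$ is nondecreasing in
$\theta$, so $h(t,2^{-j}\ell(t))\le C2^{-j}$. By \eqref{lambda},
\[
P(t)\le Ce^{-\delta t}\sum_{j\in J(t)}\sqrt{\omega(2^{-j})}.
\]
The sum is bounded in $t$ if $\inf\mu>0$, or if
$\sum_{j\ge0}\sqrt{\omega(2^{-j})}<+\infty$. In either case \eqref{estimate}
gives $p(t)=O(e^{-\delta t})$ along every weakly maximal path. Hence
$x_*^\Delta$ is bounded, and
\[
p(t)\cdot x_*(t)=O(te^{-\delta t}).
\]
All the hypotheses concern $L$ and $\T$ only. They hold, with $M=1$ and
$\omega(s)=\sqrt{2s}$, for
\[
L(t,u,v)=e^{-t}\left(-\tfrac12v^2+e^{-2t}\sin(e^{4t}u)\right).
\]
Here $\partial_2L=e^t\cos(e^{4t}u)$ has no integrable majorant on any tube of
fixed radius around any path.
\end{ex}

\begin{ex}\label{ex:holder}
Let $\mu$ be bounded, $r=e^{-\kappa t}$, $w=e^{-\delta t}$ with $\delta>0$,
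and $\omega(s)=s^\gamma$ with $0<\gamma\le1$. Then
\[
\lambda(t,\theta)=\left(e^{((1-\gamma)\kappa-\delta)t}\,\theta^\gamma\right)^{(m-1)/(m-\gamma)},
\]
and $P(t)$ is comparable to its first term. By Theorem~\ref{main}, each of
\eqref{T1}, \eqref{T2} and \eqref{T3} holds throughout $\mathcal C$ if and
only if
\begin{equation}\label{threshold}
(1-\gamma)\kappa<\delta .
\end{equation}

Consider, for instance, $L=-e^{\kappa t}v^2+e^{-\delta t}U(t,u)$ with $n=1$,
$\kappa>0$ and $|U(t,u)-U(t,u')|\le|u-u'|^\gamma$. Every path satisfies
\eqref{H} with $\xi\equiv1$ and $m=2$. Under \eqref{threshold}, a weakly
maximal path has $p=-2e^{\kappa t}x_*^\Delta\to0$. It is therefore bounded and
satisfies \eqref{T3}. This conclusion does not follow from optimality on
bounded intervals. For $U=0$, every path with constant momentum is optimal on
each bounded interval with fixed ends, and the condition $p\to0$ singles out
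the constant path.
\end{ex}

\begin{ex}
Keep the weights of Example~\ref{ex:holder} and let $\gamma=0$, so that only
the size of the loss in the state is controlled. On every time scale with
bounded graininess, \eqref{T1} holds throughout $\mathcal C$ if and only if
$\kappa<\delta$. On the other hand,
\[
P(t)=e^{(\kappa-\delta)(1-1/m)t}\;\#J(t),
\]
so the validity of \eqref{T2} and \eqref{T3} throughout $\mathcal C$ depends
on $\T$.
\begin{itemize}
\item If $\T=\mathbb N$, they hold if and only if $\kappa<\delta$.
\item If $\T$ has arbitrarily large right-dense points, they fail for some
member of $\mathcal C$, however large $\delta$ is. Indeed, $J(t)$ is infinite
at such points.
\item Let $\T$ be obtained by cutting the real interval from $k$ to $k+1$ into
$n_k$ equal parts, for $k=0,1,\dots$. Take $T_k=k$. Then
$\#J(t)\le2+\log_2n_k$ on $[k,k+1[$, and
$\#J(k)\ge1+\lfloor\log_2n_k\rfloor$. So they hold if and only if
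\[
\log(1+n_k)=o\bigl(e^{(\delta-\kappa)(1-1/m)k}\bigr).
\]
\end{itemize}
\end{ex}


\section{Conclusion and future work}

Under the loss bound \eqref{H}, criterion \eqref{C1} decides transversality
along a sequence of times for arbitrary weights. For regular weights,
criterion \eqref{C2} decides both the condition of \cite{MMT} and its
strengthening to a limit. The criteria are exact for the class $\mathcal C$;
an individual problem may satisfy transversality when they fail.

Two questions are left open. For weights that are not regular,
Lemma~\ref{lem:means} still gives pointwise bounds along any chain
$s_0<\dots<s_N$, but we do not have an exact criterion for \eqref{T3}. Also,
we have used variations of both signs. Constrained models such as those of
\cite{Kami}, where the path may only be scaled down, would require a one-sided
version of Lemma~\ref{lem:means}.


\begin{thebibliography}{99}

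\bibitem{AV}
S. M. Aseev and V. M. Veliov, Needle variations in infinite-horizon optimal
control, Contemp. Math. 619 (2014), 1--17.

\bibitem{Bohner}
M. Bohner, Calculus of variations on time scales, Dynam. Systems Appl. 13
(2004), 339--349.

\bibitem{BP}
M. Bohner and A. Peterson, \emph{Dynamic Equations on Time Scales},
Birkh\"auser, Boston, 2001.

\bibitem{BDP}
S. Bosi, D. Desmarchelier and N.-S. Pham, A note on first-order and
transversality conditions in infinite-horizon continuous-time optimal control
models, arXiv:2603.26256 (2026).

\bibitem{Brock}
W. A. Brock, On existence of weakly maximal programmes in a multi-sector
economy, Rev. Econom. Stud. 37 (1970), 275--280.

\bibitem{DT}
M. Dryl and D. F. M. Torres, Necessary optimality conditions for infinite
horizon variational problems on time scales, Numer. Algebra Control Optim. 3
(2013), 145--160; arXiv:1212.0988.

\bibitem{DM}
F. Duzaar and G. Mingione, Gradient estimates via non-linear potentials, Amer.
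J. Math. 133 (2011), 1093--1149; arXiv:0906.4939.

\bibitem{ES}
I. Ekeland and J. A. Scheinkman, Transversality conditions for some infinite
horizon discrete time optimization problems, Math. Oper. Res. 11 (1986),
216--229.

\bibitem{GG}
M. Giaquinta and E. Giusti, Differentiability of minima of non-differentiable
functionals, Invent. Math. 72 (1983), 285--298.

\bibitem{GP}
R. Gratwick and D. Preiss, A one-dimensional variational problem with
continuous Lagrangian and singular minimizer, Arch. Ration. Mech. Anal. 202
(2011), 177--211; arXiv:1002.3070.

\bibitem{Guseinov}
G. Sh. Guseinov, Integration on time scales, J. Math. Anal. Appl. 285 (2003),
107--127.

\bibitem{Halkin}
H. Halkin, Necessary conditions for optimal control problems with infinite
horizons, Econometrica 42 (1974), 267--272.

\bibitem{Kami}
T. Kamihigashi, Necessity of transversality conditions for infinite horizon
problems, Econometrica 69 (2001), 995--1012.

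\bibitem{Khlopin}
D. V. Khlopin, Necessary conditions in infinite-horizon control problem that
need no asymptotic assumptions, arXiv:1910.12092.

\bibitem{KM}
T. Kilpel\"ainen and J. Mal\'y, The Wiener test and potential estimates for
quasilinear elliptic equations, Acta Math. 172 (1994), 137--161.

\bibitem{MMT}
A. B. Malinowska, N. Martins and D. F. M. Torres, Transversality conditions
for infinite horizon variational problems on time scales, Optim. Lett. 5
(2011), 41--53; arXiv:1003.3931.

\bibitem{MT}
N. Martins and D. F. M. Torres, Necessary optimality conditions for
higher-order infinite horizon variational problems on time scales, J. Optim.
Theory Appl. 155 (2012), 453--476; arXiv:1204.3329.

\bibitem{Michel}
P. Michel, Some clarifications on the transversality condition, Econometrica
58 (1990), 705--723.

\bibitem{Ramsey}
F. P. Ramsey, A mathematical theory of saving, Econom. J. 38 (1928), 543--559.

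\end{thebibliography}

\end{document}
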